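# Exponentially convergent Nash equilibrium seeking for aggregative games without strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Nash equilibrium seeking in aggregative games with closed convex strategy sets and a nonlinear aggregate in $\mathbb R^m$. The pseudo-gradient is merely monotone, and curvature is required only when the aggregate is held fixed. We prove that gradient evaluations, projections and network sums still give exponential decay of the equilibrium residual. The rate per round is independent of the number of players and of the dimension of their strategies. A randomized variant has a rate polynomial in $m$, up to logarithmic factors. Both results extend to shared affine constraints.

## 1 Introduction

In an aggregative game, players affect one another through a low-dimensional quantity such as total demand or congestion. Distributed algorithms exchange estimates of this quantity instead of whole strategy profiles [2]. A basic question is when they can converge exponentially fast.

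Liang, Yi, Hong and Peng [1] proved exponential convergence for constrained strategy sets and nonlinear aggregation maps. Like other such results [3, 4], theirs needs a $\mu$-strongly monotone pseudo-gradient. The guaranteed rate is at most $\mu^2/\kappa^2$, where $\kappa$ is the Lipschitz constant. However, the interaction can cancel the curvature of the individual costs, so that $\mu=0$ although each player's own problem is well conditioned.

For merely monotone problems, the available guarantees are asymptotic or polynomial [5–8], unless an error bound is assumed [9, 10]. Cutting-plane methods converge exponentially, but their cost is polynomial in the dimension $n$ of the whole profile [11, 12]. Decomposition avoids this when the difficult variables form a known linear block of small dimension [13–15]. Deflation removes a few bad eigenvalues of a fixed matrix [16], and its nonquadratic extension in [17] has polynomial rates. With a nonlinear aggregate, the directions without curvature move with the profile, and no small linear block need capture them (Section 5).

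We show that strong monotonicity is unnecessary. Let $\nu$ be the curvature at a fixed aggregate, and let $D$ bound the initial distance to an equilibrium. Our contributions are the following.

- A deterministic algorithm reaches accuracy $\varepsilon$ in $C\log(4D/\varepsilon)$ rounds, where $C$ depends only on $m$ and $\kappa/\nu$ (Theorem 1). No error bound, potential function or polyhedral structure is needed.
- Under a weaker curvature assumption, a randomized algorithm needs $(\kappa/\nu)\,m^5\log(4D/\varepsilon)$ rounds, up to factors polylogarithmic in $m$, $n$, $\kappa/\nu$ and $\log(D/\varepsilon)$ (Theorem 2). For the games of [1], the dependence on $1/\mu$ at fixed $\nu$ becomes polylogarithmic.
- The same bounds hold with a fixed number of shared affine constraints and arbitrary closed convex local sets (Corollary 1). Shared constraints were proposed as further work in [1].

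The idea is that the Borsuk–Ulam theorem forces every convex set of approximate equilibria to lie near an $m$-dimensional affine space. The algorithm finds this space anew at each scale. Several ingredients are borrowed: the width argument [18], products of leading singular values as a measure of size [19], randomly started power iteration [20], resolvents with relative error [21], and accuracy certificates [11].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 gives the algorithm and its analysis. Section 5 treats an example, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean. We write $\mathbb B$ for the unit ball, $\mathbb B_U$ for the unit ball of a subspace $U$, $P_C$ for the projection onto $C$, and $\mathcal N_C$ for the normal cone. Singular values are $s_1\ge s_2\ge\cdots$. For an integer $k$ fixed later, the *size* of a matrix is $\omega(M)=(s_1(M)\cdots s_k(M))^{1/k}$.

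We use the following standard facts; see [18, 22–24].

**Lemma 1.**

(a) $\omega(MM')\le\omega(M)\omega(M')$.

(b) A continuous map from the boundary of an $(m+1)$-dimensional ball to $\mathbb R^m$ agrees at two antipodal points.

(c) Half of an ellipsoid in $\mathbb R^h$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(2h+2)}$ times the original volume.

(d) Let $F$ be continuous and monotone on a nonempty closed convex set $\Omega$, and let $\nu>0$. Then $T=(I+\nu^{-1}F+\mathcal N_\Omega)^{-1}$ is single-valued on $\mathbb R^n$, and $R=I-T$ satisfies
$$\langle R(x)-R(x'),x-x'\rangle\ge\|R(x)-R(x')\|^2 .$$

(e) If $\xi$ is uniform on the unit sphere of $\mathbb R^h$, then $\Pr(|\xi_1|\le t)\le t\sqrt h$.

Suppose $Z$ has $q>m$ columns of norm at most $10$, each at distance at least $a$ from the span of the preceding ones. The product of these distances equals the product of the singular values, so
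$$a^q\le(10\sqrt q)^m\,s_{m+1}(Z)^{q-m}.\tag{1}$$

## 3 Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has cost
$$J_i(x)=\vartheta_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_j\varphi_j(x_j)\in\mathbb R^m .$$
Put $\Omega=\prod_i\Omega_i\subset\mathbb R^n$. Following [1], let
$$G_i(x_i,\eta)=\nabla_{x_i}\vartheta_i(x_i,\eta)+\tfrac1N\nabla\varphi_i(x_i)^T\nabla_\eta\vartheta_i(x_i,\eta),$$
and let $G(x,\eta)$ stack these vectors. The pseudo-gradient is $F(x)=G(x,\sigma(x))$. We assume the following.

**A1:** Each $\Omega_i$ is nonempty, closed and convex.

**A2:** The maps $\vartheta_i$ and $\varphi_i$ are differentiable.

**A3:** $F$ is monotone on $\Omega$, a Nash equilibrium $x^*$ exists, and for some $\nu>0$,
$$\langle F(y)-F(x),y-x\rangle\ge\nu\|y-x\|^2\quad\text{whenever }x,y\in\Omega\text{ and }\sigma(x)=\sigma(y).$$

**A4:** Each $G_i$ is $\kappa_1$-Lipschitz in $x_i\in\Omega_i$ and $\kappa_2$-Lipschitz in $\eta$. Each $\varphi_i$ is $\kappa_3$-Lipschitz on $\Omega_i$.

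**A5:** The communication digraph is strongly connected.

The assumptions of [1] imply these with $\nu=\mu$. Theorem 1 uses a stronger form of the inequality in A3.

**A3⁺:** $\langle G(y,\sigma(x))-F(x),y-x\rangle\ge\nu\|y-x\|^2$ for all $x,y\in\Omega$.

This condition can be checked player by player. It clearly holds if every $G_i(\cdot,\eta)$ is $\nu$-strongly monotone for $\eta\in\sigma(\Omega)$. It also holds in the following case.

**Lemma 2.** Under A4, if every $J_i$ is $2\nu$-strongly convex in $x_i$ and $N\ge\kappa_2\kappa_3/\nu$, then A3⁺ holds.

*Proof.* We have $\|G_i(y_i,\sigma(x))-F_i(y_i,x_{-i})\|\le\kappa_2\kappa_3\|y_i-x_i\|/N\le\nu\|y_i-x_i\|$. Combine this with the strong monotonicity of $F_i(\cdot,x_{-i})$ and sum over $i$. ∎

Some curvature is necessary. Without it, one player's problem is a general smooth convex program, which admits no dimension-free exponential rate [25].

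By A4, $\sigma$ is $\kappa_3/\sqrt N$-Lipschitz and $G$ is $\kappa_2\sqrt N$-Lipschitz in $\eta$. Hence $F$ is $\kappa$-Lipschitz, with $\kappa=\kappa_1+\kappa_2\kappa_3$. We may assume $\nu\le\kappa$, and we put $\chi=1+\kappa/\nu$.

Equilibria need not be unique. They are the zeros of
$$\operatorname{res}(x)=\operatorname{dist}\big(0,F(x)+\mathcal N_\Omega(x)\big).$$

**Definition 1.** A profile $x\in\Omega$ is an *$\varepsilon$-equilibrium* if $\operatorname{res}(x)\le\nu\varepsilon$.

At such a profile, a unilateral deviation of length $t$ gains at most $\nu\varepsilon t$.

In one *round*, each player evaluates $\varphi_i$, $G_i$ and $P_{\Omega_i}$ at most once, and the network computes one sum of vectors in $\mathbb R^m$. Arithmetic is exact. Under A5, a sum can be collected and returned along two fixed spanning trees, in a number of steps at most twice the graph diameter. The players know the constants above, their own blocks of a starting point $x^0$, and a bound $D\ge\|x^0-x^*\|$. We take $0<\varepsilon\le D$ and put $\Lambda=\lceil\log_2(4D/\varepsilon)\rceil$.

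## 4 Main Results

Throughout, $T$ and $R$ are the maps of Lemma 1(d). Thus $R(x^*)=0$ and $\nu R(x)\in(F+\mathcal N_\Omega)(T(x))$.

### 4.1 Algorithm

**Frames.** A *frame* is a pair $(c,M)$, where $M$ is symmetric positive definite and $s_k(M)=\dots=s_n(M)=r$. We call $r$ its *radius* and write $V$ for the span of $k$ leading eigenvectors. The frame is *valid* if $x^*\in c+M\mathbb B$.

Any ellipsoid $c+M'\mathbb B$ can be enlarged to a frame of the same size: take $(M'M'^T)^{1/2}$ and raise its smaller eigenvalues to $s_k(M')$. We do this without further comment.

In a frame we use coordinates $x=c+Mz$, so validity means $\|z^*\|\le1$. For a gain $K\ge1$, put $B(z)=Kr^{-2}MR(c+Mz)$. Then
$$\langle B(z)-B(z'),z-z'\rangle=\frac K{r^2}\langle R(x)-R(x'),x-x'\rangle,\qquad\|R(x)\|\le\frac rK\|B(z)\|.\tag{2}$$

**Probes.** Let $W$ be a subspace of dimension at most $k$, and write $P=P_W$ and $Q=I-P$. Let $0<\lambda\le\frac12$, and let $w\in W^\perp$ with $\|w\|\le1$. To *probe* $w$ is to attempt to solve
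$$B(z)+(z-P_{\mathbb B}z)+\lambda Pz+Qz=w.\tag{3}$$
The left side is continuous and strongly monotone, so the solution is unique. The procedure of Lemma 5 returns either an *answer* $\hat z$ within $\lambda$ of the solution, or a much smaller frame.

**Main loop.** Start from $(x^0,DI)$, perform $\Lambda$ stages, and apply the finishing step of Lemma 6. If $n\le k$, use only the finishing step.

Each stage runs one of the two searches below. If a probe returns a frame, the stage ends with that frame. If the search returns a subspace $W$, the stage ends with the ellipsoid
$$c+M\big(2P_W+\tfrac14P_{W^\perp}\big)\mathbb B.\tag{4}$$

**Search I (deterministic).** Put
$$k=3(m+1),\quad\Theta=4^k,\quad\varsigma=\frac{(10k\Theta^2)^{-k}}{100k},\quad K=2^{C_0m^2},\quad\lambda=\frac1K,$$
where $C_0$ is a sufficiently large absolute constant. All probes use the zero subspace and the enlarged frame $(c,\Theta M)$, whose radius is $\tilde r=\Theta r$.

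1. Let $V_1\subset V$ be spanned by the eigenvectors of $M$ with eigenvalue at least $\Theta r$, and let $h=\dim V_1$. For $j=1,\dots,h$, choose a unit vector $e_j\in V_1$ orthogonal to $\hat z_i^+-\hat z_i^-$ for all $i<j$. Probe $\pm e_j$, obtaining $\hat z_j^\pm$. If $\langle e_j,\hat z_j^+-\hat z_j^-\rangle\le\Theta^{-2}$, end the stage with
$$c+bMe_j+2M\big(I-(1-\Theta^{-1})e_je_j^T\big)\mathbb B,\qquad b=\tfrac\Theta2\langle e_j,\hat z_j^++\hat z_j^-\rangle.\tag{5}$$

2. For $t\in[-1,1]^h$, put $\hat z(t)=\frac1{2h}\sum_j[(1+t_j)\hat z_j^++(1-t_j)\hat z_j^-]$. If $h=0$, let $\hat z(t)$ be the answer to the probe $w=0$. Set
$$\bar v=P_{V_1}\hat z(0),\qquad y_0=P_\Omega(c+\Theta M\bar v),\qquad\epsilon_0=24\tilde r/\sqrt K.$$
Cover the ball of radius $5\Theta\tilde r\kappa_3/\sqrt N$ about $\sigma(y_0)$ by a net of mesh $\nu\epsilon_0/(\kappa_2\sqrt N)$. For each $\eta$ in the net, obtain $y_\eta$ from $y_0$ by $\lceil2\chi^2\ln K\rceil$ iterations of
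$$y\leftarrow P_\Omega\big(y-\nu\kappa^{-2}G(y,\eta)\big).\tag{6}$$

3. For each such $\eta$, and each $t$ in a grid of spacing at most $K^{-1/2}$, form
$$w=\varsigma^{-1}\big[(\Theta M)^{-1}(y_\eta-c)-(1-\varsigma)\hat z(t)\big],$$
and probe it if $\|w\|\le1$. Starting from $W=\{0\}$, go through the answers and adjoin each one whose distance from the current $W$ exceeds $1/(16\Theta)$. Return $W$.

**Search II (randomized).** For an integer $H\ge10+\log_2m$, put
$$\rho_j=2^{j-H},\quad q=2mH,\quad L=(H+2)^2,\quad n_s=q(H+4)+1,$$
$$k=3n_sL,\qquad K=17\cdot2^{14}q^2L,\qquad\lambda=\rho_0^2/(200q).$$

Start with $W=\{0\}$. A *sweep* keeps $W$ fixed and builds lists $\mathcal L_j\subset W^\perp$. It begins with $\mathcal L_0=\{\pm\rho_0\xi\}$, where $\xi$ is uniform on the unit sphere of $W^\perp$. For $j=0,\dots,H+3$:

1. If $j\le H$, probe each $w\in\mathcal L_j$ and put $u=Q\hat z$. If $\|u\|\le\rho_j/4$, put $8u$ in $\mathcal L_{j+1}$. Otherwise call the probe *long*, and define its *level* as the least $i\ge j$ with $\|u\|\le\rho_i$.
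2. Put in $\mathcal L_{j+1}$ the vector $\bar w_{j+1}=L^{-1}\sum(u-w)$, where the sum is over this sweep's long probes of level $j$.

If the sweep has no long probe, return $W$. Otherwise adjoin all its answers to $W$ and sweep again, for at most $n_s$ sweeps in total.

A sweep makes at most $L$ probes, so $\dim W\le k/3$. Vectors in $\mathcal L_j$ have norm at most $\rho_j$. A long probe of level $i$ satisfies $\|w\|\le\rho_i$ and $\rho_i/4<\|u\|\le\rho_i$.

**Distributed implementation.** Player $i$ stores only block $i$ of each vector in $\mathbb R^n$. Every matrix above is a multiple of the identity off a known subspace of dimension at most $2k$, and is stored through a basis of that subspace. Linear combinations are local, inner products are network sums, and all players repeat the same small matrix computations. The vector $\xi$ is obtained by projecting and normalizing independent Gaussian blocks.

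### 4.2 Analysis

We begin with the geometry of approximate equilibria. A1–A5 are in force throughout.

**Lemma 3.**

(a) Every $(m+1)$-dimensional ball of radius $t$ in $\mathbb R^n$ contains a point with $\|R(x)\|\ge t/2$.

(b) Suppose $x_0,\dots,x_q$ satisfy $\|R(x_i)\|^2\le\Delta$ and $\langle R(x_i)-R(x_j),x_i-x_j\rangle\le\Delta$ for all $i,j$. Then $\|R\|\le2\sqrt\Delta$ on their convex hull. If $q>m$, the matrix $X=[x_1-x_0,\dots,x_q-x_0]$ satisfies $s_{m+1}(X)\le8q\sqrt\Delta$.

*Proof.* (a) Apply Lemma 1(b) to $\sigma\circ T$. There are antipodal points $x,x'$ such that $y=T(x)$ and $y'=T(x')$ have the same aggregate. By A3 and monotonicity of the normal cone, $\langle R(x)-R(x'),y-y'\rangle\ge\|y-y'\|^2$. Hence
$$2t\le\|y-y'\|+\|R(x)-R(x')\|\le2\|R(x)-R(x')\|,$$
which gives the claim.

(b) For a convex combination $x=\sum p_ix_i$, Lemma 1(d) gives
$$\sum_ip_i\|R(x)-R(x_i)\|^2\le\sum_ip_i\langle R(x_i),x_i-x\rangle=\frac12\sum_{i,j}p_ip_j\langle R(x_i)-R(x_j),x_i-x_j\rangle\le\Delta .$$
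Thus $\|R(x)\|\le2\sqrt\Delta$. The simplex $\{p\in\mathbb R_+^q:\sum p_i\le1\}$ contains a ball of radius $1/(2q)$. So the hull contains an $(m+1)$-dimensional ball of radius $s_{m+1}(X)/(2q)$. Now apply (a). ∎

Next we evaluate $R$ with a relative error. This keeps the cost of a stage independent of the accuracy already reached.

**Lemma 4.** Given $x\in\mathbb R^n$ and $0<\theta\le\frac14$, in $O(\chi\log(\chi/\theta))$ rounds one can find $y\in\Omega$ and $g$ with $\operatorname{res}(y)\le\nu\|g\|$, $\|g\|\le2\|R(x)\|$, and
$$\langle g-R(x'),x-x'\rangle\ge\tfrac12\|g-R(x')\|^2-\theta^2\|R(x')\|^2\qquad\text{for all }x'.\tag{7}$$

We refer to this computation as a *call* at $x$.

*Proof.* The map $\Phi(y)=F(y)/\nu+y-x$ is $1$-strongly monotone and $\chi$-Lipschitz, and its variational inequality on $\Omega$ has the solution $T(x)$. With $a=1/(2\chi)$, run the extragradient method
$$y=P_\Omega(u-a\Phi(u)),\qquad u^+=P_\Omega(u-a\Phi(y)).$$
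Its standard estimate [9, 22] gives
$$\|u^+-T(x)\|^2\le\|u-T(x)\|^2-\tfrac34\|u-y\|^2-\tfrac1\chi\|y-T(x)\|^2\le\big(1-\tfrac3{8\chi}\big)\|u-T(x)\|^2 .$$
Start from $P_\Omega(x)$, which is within $\|R(x)\|$ of $T(x)$. The vector $e=(u-y)/a-\Phi(u)+\Phi(y)$ belongs to $\Phi(y)+\mathcal N_\Omega(y)$, and $\|e\|\le6\chi\|u-T(x)\|$. After the stated number of rounds, $\|e\|\le\frac\theta2\|R(x)\|$.

Now $y=T(x+e)$. Put $g=x+e-y=R(x+e)$. Since $R$ is nonexpansive, $\|g\|\le2\|R(x)\|$ and $\|e\|\le\theta\|g\|$. With $d=\|g-R(x')\|$, the left side of (7) is at least
$$d^2-\theta d\,(d+\|R(x')\|)\ge\tfrac12d^2-\theta^2\|R(x')\|^2 .\qquad∎$$

The Lipschitz constant of $B$ can be arbitrarily large. The next lemma does not depend on it.

**Lemma 5.** In a valid frame, the solution $z^\circ$ of (3) satisfies $\|z^\circ\|\le4$ and $\|B(z^\circ)\|\le9$. With $O(Kk^2\log^2(K/\lambda))$ calls of tolerance $\theta=\lambda^2/40$, each accompanied by $O(k)$ inner products, one obtains either

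- a point $\hat z$ with $\|\hat z-z^\circ\|\le\lambda$, or
- a valid frame of size at most $\lambda\,\omega(M)$ and radius at least $2r$.

*Proof.* Write (3) as $B(z)+S(z)=0$. Monotonicity of $B$ gives $\langle S(z^\circ),z^\circ-z^*\rangle\le0$, and therefore $(\|z^\circ\|-1)_+^2\le\|z^\circ\|+\frac54$. So $\|z^\circ\|\le4$. As $S$ is $2$-Lipschitz and $\|S(0)\|\le1$, we get $\|B(z^\circ)\|\le9$.

*A basic inequality.* Let $U=V+W$ and $h=\dim U$. The subspace $U$ is invariant under $M$, and $M=rI$ on $U^\perp$. Subscripts $U$ and $\perp$ denote components. Write $z=v+u$ with $v\in U$, $u\in U^\perp$, and suppose $\|v\|\le4$. The maps $I-P_{\mathbb B}$ and $\lambda P+Q$ are firmly nonexpansive. Averaging the resulting bound with the strong monotonicity bound gives
$$\langle S(z)-S(y),z-y\rangle\ge\tfrac\lambda2\|v-y_U\|^2+\tfrac12\|u-y_\perp\|^2+\tfrac14\|S(z)-S(y)\|^2 .$$

Make a call at $c+Mz$, and put $\tilde B=Kr^{-2}Mg$ and $\Gamma=\tilde B+S(z)$. Let $Y=z^*+rM^{-1}\mathbb B\subset2\mathbb B$. By (2) and (7),
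$$\langle\tilde B-B(z^\circ),z-z^\circ\rangle\ge\tfrac1{2K}\|(\tilde B-B(z^\circ))_\perp\|^2-81\theta^2,$$
$$\langle\tilde B,z-y\rangle\ge\tfrac K{r^2}\big(\tfrac12\|g\|^2-r\|g\|\big)\ge\tfrac1{4K}\|\tilde B_\perp\|^2-K\qquad(y\in Y).$$
For $y\in Y$ we also have $\|S(y)\|\le5$, so $\langle S(y),z-y\rangle\ge-55-\frac14\|u-y_\perp\|^2$. Adding these estimates, with $\alpha=1/(6K)$, we obtain
$$\langle\Gamma,z-y\rangle\ge\tfrac\lambda4\|v-y_U\|^2+\tfrac14\|u-y_\perp\|^2+\tfrac\alpha2\|\Gamma_\perp\|^2-e_y,\tag{8}$$
where $e_y=81\theta^2$ for $y=z^\circ$ and $e_y=64K$ for $y\in Y$.

*Inner loop.* Fix $v$. Starting from $u_0=0$, iterate $u_{t+1}=u_t-\alpha\Gamma_{t,\perp}$. Put $d_t=\|u_t-y_\perp\|$ and $\tau=1-\alpha/2$. Expanding $d_{t+1}^2$ turns (8) into
$$\langle\Gamma_{t,U},v-y_U\rangle\ge\tfrac\lambda4\|v-y_U\|^2+\tfrac1{2\alpha}(d_{t+1}^2-\tau d_t^2)-e_y .$$
Let $\gamma=\lambda^3/8$, and choose $t_1=O(K\log(K/\lambda))$ with $81\theta^2+8\tau^{t_1}/\alpha\le\gamma$. Let $\bar\Gamma(v)$ be the average of $\Gamma_{t,U}$ over $t<t_1$ with weights $\tau^{t_1-1-t}$, and let $\hat z(v)=v+u_{t_1}$. The weights sum to a number in $[1,2/\alpha]$, and $d_0\le4$. Telescoping gives
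$$\langle\bar\Gamma(v),v-z^\circ_U\rangle\ge\tfrac\lambda4\|\hat z(v)-z^\circ\|^2-\gamma,\qquad\langle\bar\Gamma(v),v-y_U\rangle\ge-65K\quad(y\in Y).\tag{9}$$

*Outer loop.* Run $t_2$ steps of the ellipsoid method in $U$, starting from $4\mathbb B_U$. At a center $v$, cut with the normal $v$ if $\|v\|>4$, and with the normal $\bar\Gamma(v)$ otherwise. Stop early if $\bar\Gamma(v)=0$. Let $v_i$ be the centers lying in $4\mathbb B_U$, and put
$$\beta=\max_{y\in4\mathbb B_U}\min_i\langle\bar\Gamma(v_i),v_i-y\rangle .$$

Suppose $\beta\le\gamma$, which includes early stopping. The minimax theorem gives convex weights $p_i$ such that $\sum p_i\langle\bar\Gamma(v_i),v_i-y\rangle\le\gamma$ on $4\mathbb B_U$. By (9), the point $\hat z=\sum p_i\hat z(v_i)$ satisfies $\frac\lambda4\|\hat z-z^\circ\|^2\le2\gamma$. This is the first alternative.

Suppose $\beta>\gamma$, with maximizer $\bar y$, and put $a=\gamma/(66K)$. By (9), the set $(1-a)\bar y+aP_UY$ survives every cut. So $P_UY$ lies in a known dilate $b+E\mathbb B_U$ of the last ellipsoid. For a suitable $t_2=O(k^2\log(K/\lambda))$,
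$$|\det E|\le(4/a)^he^{-t_2/(2h+2)}\le(\lambda/2)^k .$$
The ellipsoid $ME\mathbb B_U$ contains a translate of $r\mathbb B_U$, so all its semiaxes are at least $r$. Since $\det(M|_U)=\omega(M)^kr^{h-k}$, the product of its $k$ largest semiaxes is at most $(\lambda\omega(M)/2)^k$. Finally,
$$x^*\in c+Mb+2(ME\oplus rI_{U^\perp})\mathbb B .$$
This is the second alternative. ∎

**Lemma 6.**

(a) If the frame is valid, $\dim W\le k/3$ and $\operatorname{dist}(z^*,W)\le\frac18$, then (4) is valid, has size at most $\omega(M)/2$, and has radius at least $r/4$.

(b) If all $\Lambda$ stages produce frames with these three properties, then $O(k^2\Lambda)$ further calls give an $\varepsilon$-equilibrium. If $n\le k$, this many calls suffice without any stages.

*Proof.* (a) Validity follows from $\frac14\|Pz^*\|^2+16\|Qz^*\|^2\le1$. The size bound follows from Lemma 1(a) and $\omega(2P+\frac14Q)\le2^{1/3}4^{-2/3}=\frac12$. All semiaxes are at least $r/4$.

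(b) The last frame satisfies $4^{-\Lambda}D\le r\le\omega(M)\le\varepsilon/4$. Run the ellipsoid method in $c+V$, starting from $c+2M\mathbb B_V$. At a center $x$, make a call with $\theta=\frac14$. If $\|g\|\le4r$, return the profile supplied by the call.

Otherwise (7) gives $\langle g,x-x'\rangle\ge\frac12\|g\|^2-2r\|g\|>0$ whenever $\|x'-x^*\|\le2r$. So the cut with normal $P_Vg$ retains the ball $P_{c+V}(x^*)+r\mathbb B_V$. By Lemma 1(c), this can happen only $O(k^2\Lambda)$ times.

If $n\le k$, use the same argument in $\mathbb R^n$ with $r=\varepsilon/4$, starting from $x^0+2D\mathbb B$. ∎

We can now prove exponential convergence.

**Theorem 1.** Under A1–A5 and A3⁺, the algorithm with Search I returns an $\varepsilon$-equilibrium within
$$2^{O(m^3)}\chi^{m+2}\log(4D/\varepsilon)$$
rounds. The implied constant is absolute.

Running it for $\varepsilon=2^{-1}D,\ 2^{-2}D,\ 2^{-4}D,\dots$ therefore makes the residual decay exponentially in the number of rounds, at a rate depending only on $m$ and $\kappa/\nu$.

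*Proof.* We show that each stage has the three properties in Lemma 6(a). This is clear if a probe returns a frame, because $\lambda\Theta\le\frac12$. So assume that every probe returns an answer.

We use the coordinates of the enlarged frame, in which $\|z^*\|\le1/\Theta$. Symbols without hats denote exact solutions of (3). By monotonicity, the solution for $w$ satisfies $\langle w-z,z-z^*\rangle\ge0$. Hence
$$\|z-z^*\|\le\|w-z^*\|,\qquad\langle w,z^*\rangle\le\langle w,z\rangle+\tfrac14\Theta^{-2}.\tag{10}$$
By Lemma 5 and (2), the points corresponding to these solutions and to $z^*$ satisfy the hypotheses of Lemma 3(b) with $\Delta=144\tilde r^2/K$.

*Step 1.* Suppose the stage ends with (5). Applying (10) to $\pm e_j$ gives $|\langle e_j,\Theta z^*\rangle-b|\le1/\Theta$, so (5) contains $x^*$. Because $e_j\in V_1$, its semiaxes in $V$ are at least $2r$, and the others equal $2r$. Its size is therefore $2\Theta^{-1/k}\omega(M)=\omega(M)/2$.

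*Step 2.* Otherwise, the vectors $P_{V_1}(\hat z_j^+-\hat z_j^-)$ have norm at most $10$, and each is at distance more than $\Theta^{-2}$ from the span of its predecessors. Their matrix has least singular value at least $(10k\Theta^2)^{-k}=100k\varsigma$.

Define $z(t)$ like $\hat z(t)$, using the exact solutions. For large $C_0$, the set $\{P_{V_1}z(t):t\in[-1,1]^h\}$ contains $\bar v+12\varsigma\mathbb B_{V_1}$. Thus there is a $t$ for which
$$\tilde z=\varsigma z^*+(1-\varsigma)z(t)\quad\text{satisfies}\quad P_{V_1}\tilde z=\bar v .$$
For $h=0$ this is trivial.

Put $\tilde x=c+\Theta M\tilde z$ and $\tilde y=T(\tilde x)$. Lemma 3(b) gives $\|\tilde x-\tilde y\|=\|R(\tilde x)\|\le\epsilon_0$. Since $\tilde z-\bar v$ is orthogonal to $V_1$, the point $\tilde x$ is within $4\Theta\tilde r$ of $c+\Theta M\bar v$. Hence $\|\tilde y-y_0\|\le5\Theta\tilde r$, and some $\eta$ in the net satisfies $\kappa_2\sqrt N\|\eta-\sigma(\tilde y)\|\le\nu\epsilon_0$.

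With $a=\nu/\kappa^2$, we have $\tilde y=P_\Omega(\tilde y-aF(\tilde y)+a\nu R(\tilde x))$. By A3⁺ and A4, iteration (6) for this $\eta$ satisfies
$$\|y^+-\tilde y\|\le(1-a\nu/2)\|y-\tilde y\|+2a\nu\epsilon_0 .$$
It follows that $\|y_\eta-\tilde x\|\le6\epsilon_0$. So one of the vectors $w$ in Step 3 is within $150/(\varsigma\sqrt K)\le1/(32\Theta)$ of $z^*$.

*Step 3.* By (10), one answer is within $1/(16\Theta)$ of $z^*$. Therefore $\operatorname{dist}(\Theta z^*,W)\le\frac18$, and $\Theta z^*$ represents $x^*$ in the original frame.

Suppose $m+2$ answers were adjoined, and let $\hat Z$ be the matrix of their $m+1$ differences from the first. Lemma 3(b) gives
$$s_{m+1}(\hat Z)\le96(m+1)/\sqrt K+2\lambda\sqrt{m+1}.$$
For large $C_0$, this contradicts (1) with $a=1/(16\Theta)$. Thus $\dim W\le m+1=k/3$, and Lemma 6(a) applies.

The net can be chosen with at most $(\chi\Theta\sqrt K)^m$ points, and the grid with $2^{O(m^3)}$ points. Each probe, and each run of (6), costs $2^{O(m^2)}\chi^2$ rounds. Lemma 6(b) completes the proof. ∎

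Search II replaces the net by a power iteration over many scales. The difficulty is that a game has no objective function, so two points with small residual need not satisfy the pairwise hypothesis of Lemma 3(b) at the scale we need. The vectors $\bar w_j$ turn any violation of that hypothesis into a long probe of higher level.

**Lemma 7.** Run Search II in a valid frame, and suppose no probe returns a frame. Allow each $\mathcal L_0$ to be any list of at most two vectors in $W^\perp$ of norm at most $\rho_0$.

(a) If some $w\in\mathcal L_0$ satisfies $\langle w,z^*\rangle\ge4\rho_0^2$, then the sweep has a long probe.

(b) One of the first $n_s$ sweeps has no long probe.

*Proof.* For a probe $p$, let $z_p$ be its exact solution, and put
$$g_p=B(z_p)+z_p-P_{\mathbb B}z_p,\qquad[p,p']=\langle g_p-g_{p'},z_p-z_{p'}\rangle .$$
Then $[p,p']\ge\langle B(z_p)-B(z_{p'}),z_p-z_{p'}\rangle\ge0$. Also $\|g_p-(w_p-u_p)\|\le5\lambda$ and $\|u_p\|\le5$, so levels lie in $\{0,\dots,H+3\}$. Treat $z^*$ as an extra long probe $*$ of level $0$, later than all sweeps, with $g_*=w_*=u_*=0$.

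Suppose $p'$ belongs to a later sweep than $p$, and $\|w_p\|,\|w_{p'}\|\le\rho_j$. We claim that
$$0\le[p,p']\le\langle u_p-w_p,z_{p'}\rangle+\rho_j^2.\tag{11}$$
Replacing each $g$ by $w-u$ changes $[p,p']$ by at most $80\lambda$. Next,
$$\langle w_p-u_p,z_p\rangle\le\langle w_p-u_p,u_p\rangle+6\lambda\le\rho_j^2/4+6\lambda,$$
and likewise for $p'$. Finally, $\hat z_p$ was adjoined to $W$ before $p'$ was made, so $|\langle w_{p'}-u_{p'},z_p\rangle|\le6\lambda$. Since $98\lambda\le\rho_0^2/2$, (11) follows.

Fix a sweep. Call an index $j$ *active* if $\langle w,z_{p'}\rangle\ge4\rho_j^2$ for some $w\in\mathcal L_j$ and some long probe $p'$ of a later sweep, possibly $*$, whose level is at most $j$.

Since $\|z_{p'}\|\le4$, an active index has $\rho_j\le1$. So this $w$ is probed, and (11) gives $\langle u,z_{p'}\rangle\ge3\rho_j^2$. If the probe is not long, the vector $8u$ makes $j+1$ active. This cannot continue past $H$. Therefore:

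> If $j$ is active, the sweep has a long probe of level at least $j$.

Taking $j=0$ and $p'=*$ proves (a).

For (b), suppose all $n_s$ sweeps have long probes. From each sweep, select a long probe of highest level. Let $p$ be a selected probe of level $i$. Then $i+1$ is not active in its sweep. So $\langle\bar w_{i+1},z_{p'}\rangle<16\rho_i^2$ for every later long probe $p'$ of level at most $i$, including $*$. Sum (11) over the long probes of level $i$ in this sweep. All brackets are nonnegative, so
$$[p,p']\le17L\rho_i^2.\tag{12}$$

Some $q+1$ selected probes have the same level $i$. Write $\rho=\rho_i$. By (2), (12) and $\|R(x)\|^2\le\langle R(x),x-x^*\rangle$, Lemma 3(b) applies to them with $\Delta=17L\rho^2r^2/K$. List their answers in order of time, and let $\hat Z$ be the matrix of differences from the first. Then
$$s_{m+1}(\hat Z)\le8q\rho\sqrt{17L/K}+2\lambda\sqrt q\le\rho/8 .$$
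Because the probes are long, each column is at distance more than $\rho/4$ from the span of the preceding ones. Now (1) gives $2^q\le(80\sqrt q\,2^H)^m$, that is, $2^H\le80\sqrt{2mH}$. This is false for $H\ge10+\log_2m$. ∎

**Theorem 2.** Assume A1–A5.

(a) Let $0<\delta<1$ and $\ell=\log_2(2\chi mn\Lambda/\delta)$. With probability at least $1-\delta$, the algorithm with Search II and a suitable $H$ returns an $\varepsilon$-equilibrium within
$$O\big(\chi\,m^5\,\ell^{22}\log(4D/\varepsilon)\big)$$
rounds.

(b) A deterministic variant needs $O\big(\chi m^5\log^{22}(2\chi mD/\varepsilon)\big)$ rounds, independently of $n$ and $N$.

*Proof.* (a) Choose the least admissible $H$ with $32\sqrt n\,\rho_0n_s\Lambda\le\delta$. Then $H=O(\ell)$.

Condition on the history before a sweep in a valid frame, and suppose $\|Qz^*\|>\frac18$. By Lemma 7(a), the sweep can end without a long probe only if $|\langle\xi,z^*\rangle|<4\rho_0$. By Lemma 1(e), this has probability at most $32\rho_0\sqrt n$. There are at most $n_s\Lambda$ sweeps, so with probability at least $1-\delta$ this never happens. In that case Lemmas 5, 6(a) and 7(b) show that every stage has the three required properties. Lemma 6(b) then gives an $\varepsilon$-equilibrium.

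We have $k=O(mH^4)$, $K=O(m^2H^4)$ and $\log(K/\lambda)=O(H)$. A stage makes at most $k$ probes, and hence $O(m^5H^{18})$ calls. A call and its inner products take $O(\chi\ell+k/m)=O(\chi\ell^4)$ rounds. This gives the bound.

(b) Take $H=10+2\lceil\log_2(mD/\varepsilon)\rceil$. If $n\le k$, use Lemma 6(b). Otherwise run Search II once, in the frame $(x^0,DI)$, with $\mathcal L_0=\{0\}$. No probe can return a frame, since its radius would exceed its size.

By Lemma 7(b), some probe $p$ with $w=0$ from an initial list is not long. Then $\|g_p\|\le\rho_0$, and
$$\|R(x^0+Dz_p)\|^2\le\frac{D^2}K[p,*]\le\rho_0D^2 .$$
A call at $x^0+D\hat z_p$ returns $\|g\|\le4\sqrt{\rho_0}\,D\le\varepsilon$. The cost is that of one stage. ∎

**Corollary 1.** Assume A1–A5.

(a) If $F$ is $\mu$-strongly monotone with $\mu\le\nu$, the bound on $\|x-x^*\|$ can be halved deterministically every $O(\chi m^5\log^{22}(2m\kappa/\mu))$ rounds.

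(b) Add $p$ shared constraints $Cx=\sum_iC_ix_i\le b$, scaled so that $\|C\|\le\kappa$. Suppose that the variational inequality of
$$\hat F(x,\pi)=(F(x)+C^T\pi,\ b-Cx)\quad\text{on }\Omega\times\mathbb R_+^p$$
has a solution within $D$ of the starting pair; that is, a variational equilibrium with its multiplier. Then Theorem 2 holds for the residual of $\hat F$, with $m+2p$ and $n+p$ in place of $m$ and $n$, and $O(\chi)$ in place of $\chi$. Under A3⁺, so does Theorem 1.

*Proof.* (a) Apply Theorem 2(b) with $\varepsilon=\mu D/(2\nu)$, use $\|x-x^*\|\le\operatorname{res}(x)/\mu$, and restart.

(b) The proofs use only monotonicity, the factorization $F(x)=G(x,\sigma(x))$, the curvature inequality, and Lipschitz bounds. The constants of $\sigma$ and of $G$ in $\eta$ affect the cost only through their product.

The map $\hat F$ is monotone. It factors through $\hat\sigma(x,\pi)=(\sigma(x),Cx,\pi)$ by means of
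$$\hat G\big((x,\pi),(\eta,\eta',\eta'')\big)=\big(G(x,\eta)+C^T\eta'',\ b-\eta'+\nu(\pi-\eta'')\big).$$
The inequalities in A3 and A3⁺ carry over with the same $\nu$. Scale the three components of $\hat\sigma$ by $\kappa_2\sqrt N$, $1$ and $\kappa$. Then $\hat\sigma$ is $O(\kappa)$-Lipschitz, and $\hat G$ is $\kappa$-Lipschitz in its first argument and $O(1)$-Lipschitz in its second. Every player keeps a copy of $\pi$. ∎

**Remark 1.** The proof of Theorem 2 uses the curvature assumption only through Lemma 3(a). Its bound on operator evaluations therefore holds for every solvable monotone Lipschitz variational inequality with that property. The property can be read as an error bound that is allowed to fail in $m$ directions, which need be neither known nor fixed.

## 5 Example

Let $\Omega_i=[-2,2]$ and $\varphi_i(x_i)=x_i^2$, and take
$$J_i(x)=f_i(x_i)+N\psi(\sigma(x)),\qquad\psi'(s)=\tfrac12\max(1,s)^{-1/2},$$
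where the $f_i$ are convex with uniformly Lipschitz derivatives. Then
$$G_i(x_i,\eta)=f_i'(x_i)+\frac{x_i}{\sqrt{\max(1,\eta)}},\qquad F(x)=(f_i'(x_i))_i+P_{\sqrt N\mathbb B}(x).$$
So $F$ is monotone. Assumptions A1–A4 and A3⁺ hold with $m=1$, $\nu=\frac12$, and $\kappa$ independent of $N$. Theorem 1 gives an exponential rate independent of $N$.

*The dynamics of [1] can be polynomially slow on this game.* Take $f_i(x)=\frac14(x-\frac32)^4-x$ and $x_i(0)=2$. By symmetry, the consensus terms vanish. The error $e=x_i-\frac32$ satisfies $|\dot e|\le\alpha e^3$, where $\alpha$ is the step parameter of [1]. Hence $e(t)\ge(4+2\alpha t)^{-1/2}$, and the residual decays no faster than $t^{-3/2}$ for any gains.

*No small linear block captures the degeneracy.* Take the $f_i$ affine, and let $A$ be any linear map of rank less than $3N/4$. A vertex $x$ of $\Omega\cap\ker A$ has more than $N/4$ coordinates equal to $\pm2$, so $\sigma(x)>1$. Then $F$ is constant on a short radial segment ending at $x$, and this segment lies in $\ker A$. Thus $F$ is not strongly monotone on the level sets of $A$, although it is on those of the scalar $\sigma$.

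Adding $\frac{x_i}N\sum_j(a_ib_j-b_ia_j)x_j$ to $J_i$, with bounded entries and linearly independent vectors $a,b$, gives games without a potential that satisfy the same assumptions with $m=3$.

## 6 Conclusions

In a monotone aggregative game, curvature of the individual problems is enough for exponential convergence of the residual. This remains true with nonlinear aggregation, arbitrary closed convex strategy sets and a fixed number of shared affine constraints.

The algorithms run in discrete time and use exact network sums, and their constants are far from practical. Theorem 1 is exactly exponential but costly in $m$. Theorem 2(a) is polynomial in $m$ but carries powers of $\log n$ and $\log\log(D/\varepsilon)$. Whether one algorithm can have both advantages remains open.

## References

1. S. Liang, P. Yi, Y. Hong, K. Peng: Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games. arXiv:1911.06458.
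2. J. Koshal, A. Nedić, U. V. Shanbhag: Distributed algorithms for aggregative games on graphs. Operations Research (2016).
3. Z. Deng, X. Nian: Distributed generalized Nash equilibrium seeking algorithm design for aggregative games over weight-balanced digraphs. IEEE Trans. Neural Netw. Learn. Syst. 30 (2019).
4. M. Bianchi, G. Belgioioso, S. Grammatico: Fast generalized Nash equilibrium seeking under partial-decision information. arXiv:2003.09335.
5. G. Belgioioso, S. Grammatico: Semi-decentralized generalized Nash equilibrium seeking in monotone aggregative games. arXiv:2003.04031.
6. J. Lei, U. V. Shanbhag, J. Chen: Distributed computation of Nash equilibria for monotone aggregative games via iterative regularization. IEEE CDC (2020).
7. J. Diakonikolas: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT (2020).
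8. N. Nguyen-Trung, I. Necoara, Q. Tran-Dinh: Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953.
9. P. Tseng: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. 60 (1995).
10. S. Liang, L. Wang, G. Yin: Exponential convergence of distributed primal-dual convex optimization algorithm without strong convexity. Automatica 105 (2019).
11. A. Nemirovski, S. Onn, U. G. Rothblum: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010).
12. A. Soleymani, G. Farina, P. Jaillet: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.
13. B. Cox, A. Juditsky, A. Nemirovski: Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles. arXiv:1506.02444.
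14. E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa: Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.
15. I. Fomin, A. V. Gasnikov: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
16. Y. Saad, M. Yeung, J. Erhel, F. Guyomarc'h: A deflated version of the conjugate gradient algorithm. SIAM J. Sci. Comput. 21 (2000).
17. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
18. R. DeVore, R. Howard, C. Micchelli: Optimal nonlinear approximation. Manuscripta Math. 63 (1989).
19. A. Douady, J. Oesterlé: Dimension de Hausdorff des attracteurs. C. R. Acad. Sci. Paris 290 (1980).
20. J. Kuczyński, H. Woźniakowski: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13 (1992).
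21. M. V. Solodov, B. F. Svaiter: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7 (1999).
22. F. Facchinei, J.-S. Pang: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003).
23. R. A. Horn, C. R. Johnson: Topics in Matrix Analysis. Cambridge University Press (1991).
24. M. Grötschel, L. Lovász, A. Schrijver: Geometric Algorithms and Combinatorial Optimization. Springer (1988).
25. A. Nemirovski, D. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
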